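# Joint Model and Feature Learning in Polynomial Time for Arbitrary Inputs Independent of the Task Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task learning relates tasks through a shared model, shared features, or both. If the weight vectors of linear regression tasks in $\mathbb R^d$ lie in a $k$-dimensional affine subspace, an oracle that knows the subspace fits the $m$ examples of a task with risk at most $k\sigma^2$. Existing guarantees for efficient methods depend polynomially on norms, tail constants or condition numbers. We remove this dependence. We assume Gaussian noise of variance at most a known $\sigma^2$, and task weights that have a finite second moment and are independent of the inputs. The distributions of weights and inputs are otherwise arbitrary. We give a non-convex objective for a shared model and a general, non-orthogonal feature map. Given $\tilde O(d^3M^7/\varepsilon^5)$ tasks, with high probability every approximate stationary point has risk at most $(k+\varepsilon)\sigma^2$ on a new task, when the risk is truncated at a chosen level $M\sigma^2\ge m\sigma^2$. Such a point is found in polynomial time without knowing $k$. The scale of the data and a bound on the second moment affect only the running time, and only logarithmically. If the noise variance is known and the weights have bounded kurtosis, polynomially many tasks suffice to match, in truncated risk, the best shared model and feature map.

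## I. Introduction

A learner that sees one task must estimate all $d$ weights from that task's examples. A learner that sees many tasks can estimate their common part from all the data, and spend each task's examples on the few parameters that remain.

The common part may be a model around which the tasks vary [1], or a set of features that they all use [2]. Li, Tian, Liu and Tao [3] combined the two. Their tasks share a central hyperplane and differ by offsets along a few features, which are selected by an orthogonal map. Orthogonality lets them convert the problem into a convex one. They left two questions open: whether a general feature map does better, and whether the relatedness can be learned without being assumed.

Behind these lies the question of whether the benefit of sharing can be computed on data that are not well behaved. The oracle's risk $k\sigma^2$ does not depend on the scale, tails or conditioning of the data, but the guarantees of efficient methods do. Section V gives an example with $k=1$ in which the convex method of [3] gains almost nothing over single-task learning, for every tuning and with infinitely many tasks.

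We show that it is enough for the weights of a task to be independent of its inputs. This holds when all tasks have one arbitrary input distribution. It also holds when each task has its own input distribution, assigned independently of its weights. Under this condition, with Gaussian noise and weights of finite second moment, we prove the following.

- Every approximate stationary point of one explicit objective attains the oracle bound in truncated risk, with leading constant one. The number of tasks needed is polynomial and does not depend on either distribution.
- The rank need not be known. If the tasks are only close to a subspace, the approximation error is added with coefficient one.
- An approximate stationary point can be computed in polynomial time.

Section II discusses earlier work. Section III presents the objective and the algorithm, and Section IV states the risk bounds. Section V compares them with the convex method, and Section VI concludes.

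## II. Related Work

Baxter [4] and Maurer et al. [5] bounded the risk of empirical risk minimization over shared representations. Du et al. [6] obtained fast rates for sub-Gaussian inputs and diverse tasks. Aliakbarpour et al. [7] proved distribution-free bounds for classification with few examples per task. These results do not provide efficient algorithms. For linear regression the minimization contains low-rank matrix completion, which is NP-hard [8].

Among efficient methods, Tripuraneni et al. [9] and Thekumparampil et al. [10] treated isotropic Gaussian or sub-Gaussian inputs and diverse tasks. Boursier et al. [11] analysed the trace norm for isotropic sub-Gaussian inputs and bounded weights. Zhang et al. [12] handled non-isotropic inputs by whitening within each task. Ding et al. [13] and Cai et al. [14] recently obtained near-optimal and sharp rates under regularity conditions on the inputs. For a shared model, Kim [15] replaced eigenvalue lower bounds by a balancedness constant. Kelner et al. [16] completed most of a low-rank matrix without incoherence, from uniformly sampled entries.

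Konobeev et al. [17] observed that a Gaussian prior with unknown mean and covariance covers both kinds of sharing. For unknown covariance they proposed EM without an analysis. Jin et al. [18] estimated this covariance by moments under spectral bounds.

Our ingredients have classical sources. The loss is the Student $t$ likelihood [19]. The penalty is the restricted maximum likelihood correction [20], given a much larger weight. Xin and Wipf [21] advocated marginal likelihood for ill-conditioned rank minimization. The proof uses the location and scatter estimator of Kent and Tyler [22], a relative of the radial isotropic position used by Forster [23] and by Hardt and Moitra [24]. Those works normalize observed vectors. Here the vectors are hidden, and each is seen through a different linear map.

The efficient methods above need far fewer tasks than ours when their assumptions hold. To our knowledge, no earlier efficient method attains the oracle bound for arbitrary distributions of inputs and weights.

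## III. Joint Learning with a General Feature Map

### A. Non-convex objective

A task is a random pair $(X,f)$. The rows of $X\in\mathbb R^{m\times d}$ are its inputs, and $f\in\mathbb R^m$ holds its noiseless outputs. We observe $X$ and $y=f+\xi$, where $\xi\sim N(0,\sigma_0^2I)$ is independent of everything else. A bound $\sigma>0$ with $\sigma\ge\sigma_0\ge0$ is known. Dividing the outputs by $\sigma$, we take $\sigma=1$. The sample consists of $T$ independent copies $(X_t,y_t)$.

Given a shared model $w_0$ and any feature map $V\in\mathbb R^{d\times d}$, each task fits its offset by ridge regression. Put
$$D=VV^\top,\qquad K=I+XDX^\top,\qquad B=K^{-1},\qquad r=y-Xw_0 .$$
The optimal value and the fitted weights are
$$s=\min_a\big\{\|y-X(w_0+Va)\|^2+\|a\|^2\big\}=r^\top Br,\qquad \hat w=w_0+DX^\top Br. \tag{1}$$
Since $X\hat w=y-Br$, the error $\mathbb E_\xi\|X\hat w-f\|^2$ is at most
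$$R=\|B(f-Xw_0)\|^2+\operatorname{tr}\big[(I-B)^2\big], \tag{2}$$
with equality if $\sigma_0=1$. We call $R$ the risk on the task. At this noise level, single-task least squares on a linear task has risk $\operatorname{rank}X$, which can equal $m$.

After the offsets are eliminated and the trace constraint is written as a penalty, the convex program of [3] becomes
$$\min_{w_0,\;D\succeq0}\ \frac1T\sum_t s_t+\lambda\operatorname{tr}D+\lambda_0\|w_0\|^2 . \tag{3}$$

Our objective has parameters $\gamma,\eta\in(0,1/10]$ and $\rho>0$. Let
$$H_t=X_t^\top B_tX_t,\qquad H=\sum_tH_t,\qquad H_\rho=H+\rho I,\qquad \Lambda=\eta T/d .$$
Define
$$\mathcal L(w_0,D)=\sum_t\Big[\frac1\gamma\log(1+\gamma s_t)+\log\det K_t\Big]+\Lambda\log\det(H_\rho/\rho)+\rho\|w_0\|^2 . \tag{4}$$

The term $\log\det K_t$ replaces the trace and measures the feature map on each task's own inputs. The logarithm around $s_t$ limits the influence of a task with a very large offset. The term weighted by $\Lambda$ limits the influence of a task with very large inputs. The parameter $\rho$ keeps the problem bounded and may be exponentially small.

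### B. Stationary points

Write $\omega_t=1/(1+\gamma s_t)$ and $g_t=X_t^\top B_tr_t$, and let
$$\bar g=\sum_t\omega_tg_t-\rho w_0,\qquad G=\sum_t\omega_tg_tg_t^\top+\Lambda\sum_tH_tH_\rho^{-1}H_t .$$
Then $\nabla_{w_0}\mathcal L=-2\bar g$ and $\nabla_D\mathcal L=H-G$. For matrices, $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$.

**Definition 1.** A pair $(w_0,D)$ with $D\succeq0$ is *$\eta$-stationary* if
$$\text{(S1)}\ \ G\preceq(1+\eta)H_\rho,\qquad \text{(S2)}\ \ \langle H-G,D\rangle\le\eta T,\qquad \text{(S3)}\ \ \bar g^\top H_\rho^{-1}\bar g\le\eta T .$$

Every local minimizer of (4) is $\eta$-stationary. From $X_tDX_t^\top=K_t-I$ we obtain
$$\langle H_t,D\rangle=\operatorname{tr}(I-B_t),\qquad g_t^\top Dg_t=s_t-\|B_tr_t\|^2,\qquad H_tDH_t=X_t^\top(B_t-B_t^2)X_t\preceq H_t. \tag{5}$$

### C. An optimization algorithm

Start at $(w_0,D)=(0,0)$. While some condition fails, apply the corresponding update.

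1. If (S1) fails, find $v$ with $v^\top Gv>(1+\eta)v^\top H_\rho v$ and add $\frac\eta2\,vv^\top/(v^\top H_\rho v)$ to $D$.
2. If (S2) fails, multiply $D$ by $1-\eta/(2m)$.
3. If (S3) fails, add $H_\rho^{-1}\bar g$ to $w_0$.

**Theorem 1.** *On any data with $T\ge m$, the algorithm reaches an $\eta$-stationary point after at most*
$$\frac{6T}{\eta^2}\Big[\frac1\gamma\log\big(1+\max_t\|y_t\|^2\big)+\log\Big(1+\frac1\rho\sum_t\|X_t\|_F^2\Big)\Big]$$
*updates. Each update takes $O(T(m+d)^3)$ arithmetic operations.*

*Proof.* We have $\mathcal L\ge0$, and $\mathcal L(0,0)$ is at most $T$ times the bracket. It suffices to show that each update lowers $\mathcal L$ by at least $\eta^2/6$. We bound the concave functions $\log$ and $\log\det$ by their tangents.

For update 1, scale $v$ so that $v^\top H_\rho v=1$. Put $c=\eta/2$ and $p_t=v^\top H_tv$, so that $\sum_tp_t\le1$. The term $\log\det K_t$ rises by at most $cp_t$. By the Sherman–Morrison formula, $s_t$ falls by $c\langle v,g_t\rangle^2/(1+cp_t)$, and $H_t$ falls by $cH_tvv^\top H_t/(1+cp_t)$. The change in $\mathcal L$ is therefore at most
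$$c-\frac{c}{1+c}v^\top Gv\le\frac{c(c-\eta)}{1+c}\le-\frac{\eta^2}6 .$$

For update 2, put $c=\eta/(2m)$. The term $\log\det K_t$ falls by at least $c\operatorname{tr}(I-B_t)$. The matrix $B_t$ rises by at most $\frac c{1-c}(B_t-B_t^2)$. By (5), the change is at most
$$-c\langle H,D\rangle+\frac c{1-c}\langle G,D\rangle\le\frac c{1-c}(cmT-\eta T)\le-\frac{\eta^2T}{4m}.$$

For update 3, put $u=H_\rho^{-1}\bar g$. The change is at most $-2\langle\bar g,u\rangle+u^\top H_\rho u<-\eta T$.

Symmetric Gaussian elimination tests (S1) and finds $v$. ∎

The algorithm is also polynomial in the bit length of rational data and parameters. All updates are rational, and $\rho\|w_0\|^2\le\mathcal L(0,0)$ throughout. Since $H_tH_\rho^{-1}H_t\preceq H_t\preceq X_t^\top X_t$, the gradient near the iterates is at most exponential in the bit length. Rounding each iterate to polynomially many bits, with a small multiple of $I$ added to keep $D\succeq0$, therefore loses at most half of each decrease.

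## IV. Theoretical Analysis

We compare the learned pair with any description of the tasks by a shared model and $k$ shared features. The algorithm is not given this description.

**Definition 2.** A *comparator of rank $k$* is a random vector $w\in\mathbb R^d$, defined jointly with $(X,f)$, such that:

- $w$ is independent of $X$;
- $w$ takes values in a fixed affine subspace of dimension $k$;
- $\rho\,\mathbb E\|w\|^2\le1$.

Its approximation error on the sample is $\Delta=\frac1T\sum_t\|f_t-X_tw_t\|^2$.

Below, $C$ is an absolute constant, $M\ge m$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/3]$. Expectations of the risk are over a new task.

**Theorem 2.** *Let $\eta=\varepsilon/(30M)$ and $\gamma=\varepsilon/(30M^2)$, and suppose*
$$T\ge C\,d^3M^7\varepsilon^{-5}\log^3(T/\delta).$$
*Fix any distribution of $(X,f)$, any $\rho>0$ and any comparator of rank $k$. With probability at least $1-\delta$, every $\eta$-stationary point of (4) satisfies*
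$$\mathbb E\min\{R,M\}\le k+\Delta+\varepsilon .$$

**Remark 1.** If $f=Xw$, the bound is $(k+\varepsilon)\sigma^2$ in the original units. At noise level $\sigma$, least squares on the true affine subspace has risk exactly $k\sigma^2$ whenever $X$ is injective on it. The shared model adds nothing to $k$. The sample size does not involve $\rho$, so a very crude bound on $\mathbb E\|w\|^2$ suffices.

We truncate because tasks of probability well below $1/T$ are not seen in training and may be very large. By Markov's inequality, truncation affects a fraction at most $(k+\Delta+\varepsilon)/M$ of tasks. The bound applies to training tasks too, if each half of a sample of $2T$ tasks uses the pair learned on the other half.

The theorem also controls prediction at unseen inputs.

**Corollary 1.** *In Theorem 2, suppose that the $m$ pairs $(x_i,f_i)$ of a task are exchangeable. Fit (1) to the first $m-1$ examples of a new task, and let $e=f_m-\langle\hat w,x_m\rangle$. On the same event,*
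$$\mathbb E\,\frac{e^2}{1+e^2}\le\frac{k+\Delta+\varepsilon}{m}.$$

**Remark 2.** Suppose the data are noiseless and $f=Xw$. We may then choose $\sigma=\sqrt\varepsilon\,2^{-b}$. In the original units, the prediction is within $2^{-b}$ of the truth except with probability $(1+\varepsilon)(k+\varepsilon)/m$. The number of tasks does not depend on $b$, and the time is polynomial in $b$.

When the inputs are coordinate vectors, this predicts a randomly held-out entry among $m$ sampled entries of a new column of a low-rank matrix. No incoherence is needed. The sampled positions may follow any distribution that is independent of the column.

Under a fourth moment condition, the same objective matches the best pair $(w_0,D)$, whatever the rank.

**Theorem 3.** *Let $\sigma_0=1$ and $f=Xw$, where $w$ is independent of $X$ and $\rho\,\mathbb E\|w\|^2\le1$. Let $w$ have mean $\mu$ and covariance $\Sigma$. Suppose that, for some $\kappa\ge3$ and all $v$,*
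$$\mathbb E\langle v,w-\mu\rangle^4\le\kappa\,(v^\top\Sigma v)^2 .$$
*Put $N=M+d$, $\eta=\varepsilon/(30N)$ and $\gamma=(\varepsilon/(60\kappa N^2))^5$. If $T\ge Cd^3\gamma^{-2}\eta^{-3}\log^3(T/\delta)$, then with probability at least $1-\delta$ every $\eta$-stationary point satisfies*
$$\mathbb E\min\{R,M\}\le\min_{w_0',\,D'\succeq0}\mathbb E\,R(w_0',D')+\varepsilon .$$

For Gaussian weights, the minimum on the right is the Bayes risk of a learner that knows $\mu$ and $\Sigma$. Theorem 2, Corollary 1 and Theorem 3 are proved in Appendices A, B and C.

## V. Comparison with the Convex Formulation

Let $d=m\ge2$, $n\ge2$ and $\sigma_0=1$. Let $f=Xw$, where $w=\pm u$ with equal probability for a unit vector $u$. Independently, let $X=\sqrt z\,I$, with $z$ uniform on $\{q,q^2,\dots,q^n\}$ and $q=9mn^3$. For $\rho\le1$, Theorem 2 gives truncated risk at most $1+\varepsilon$.

**Proposition 1.** *In this example, for all $\lambda>0$ and $\lambda_0\ge0$, the minimizer of the population version of (3) satisfies $\mathbb E\min\{R,m\}\ge(1-1/n)^3m$.*

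*Proof.* We have $\mathbb Es=\mathbb E\operatorname{tr}[(I+zD)^{-1}(I+zuu^\top+zw_0w_0^\top)]$, so $w_0=0$. By strict convexity and symmetry, $D=d_1uu^\top+d_2(I-uu^\top)$. With $b_i=1/(1+zd_i)$,
$$R=zb_1^2+(1-b_1)^2+(m-1)(1-b_2)^2 .$$
Optimality in $d_2$ gives $\mathbb E[zb_2^2]\le\lambda$. Optimality in $d_1$ gives either $d_1=0$ or $\lambda=\mathbb E[z(1+z)b_1^2]\le2/d_1^2$.

If $z\ge n^3\lambda$, then $b_2\le1/n$. Since $zb_1^2+(1-b_1)^2\ge z/(1+z)$, we get $R\ge(1-1/n)^2m$.

If $z\le\lambda/(8m)$, then $(\sqrt z\,b_1)^{-1}=z^{-1/2}+\sqrt z\,d_1\le m^{-1/2}$, so $R\ge m$.

At most one of the $n$ values of $z$ lies between these two ranges. ∎

## VI. Conclusions and Future Work

For linear tasks with Gaussian noise and weights independent of the inputs, a shared model and shared features can be learned in polynomial time to the oracle bound in truncated risk. No isotropy, diversity, incoherence or conditioning is required.

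We have not optimized the number of tasks, and $d^3$ is far above the parameter count of order $kd$. Our proof does not cover weights that depend on the inputs, except through the approximation error $\Delta$. It also does not cover classification losses. These are the main open questions.

## Appendix A. Proof of Theorem 2

We use three known facts.

- (Hoeffding [25].) For independent uniform signs $\epsilon_t$ and $\|v\|\le1$, we have $\Pr(|\sum_t\epsilon_tv_t|>x)\le2e^{-x^2/2}$.
- (Warren; see [26].) Any $N$ real polynomials of degree at most $q\ge1$ in $n$ variables take at most $(8eqN)^n$ sign patterns in $\{-,0,+\}^N$.
- (Laurent and Massart [27].) $\Pr(\chi_m^2>2m+3x)\le e^{-x}$.

The first lemma is a deviation bound that does not depend on the size of the parameter set.

**Lemma 1.** *Let $z_1,\dots,z_T$ be independent and let $\Theta\subseteq\mathbb R^p$. Suppose that on $\Theta$ each $F_t(\cdot,z)$ is a ratio of polynomials of degree at most $q$ with positive denominator. Suppose also that $|F_t(\theta,z)|\le b_t(\theta)$ for continuous deterministic $b_t$. With probability at least $1-\delta$, for all $\theta\in\Theta$,*
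$$\Big|\sum_t\big(F_t(\theta,z_t)-\mathbb EF_t(\theta,z_t)\big)\Big|\le C_1\|b(\theta)\|_2\sqrt{p\log(2qT)+\log(1/\delta)},$$
*where $C_1$ is an absolute constant.*

*Proof.* Ignore those $\theta$ with $b(\theta)=0$, and put $\tilde F_t=F_t/\|b(\theta)\|_2$. For each $\theta$, the sum $\sum_t\tilde F_t$ has variance at most one. Symmetrization with an independent copy gives, for $x\ge4$,
$$\Pr\Big(\sup_\theta\Big|\sum_t(\tilde F_t-\mathbb E\tilde F_t)\Big|>x\Big)\le4\Pr\Big(\sup_\theta\Big|\sum_t\epsilon_t\tilde F_t\Big|>\frac x4\Big).$$

Fix the $z_t$ and round each $\tilde F_t$ toward zero to a multiple of $1/T$. The signed sum changes by at most one, and the rounded vector has norm at most one. Write $F_t=P_t/P_t'$ and treat $u=1/\|b(\theta)\|_2$ as an extra variable. The rounded vector is determined by the signs of the polynomials $uP_t-(j/T)P_t'$ with $|j|\le T$. By the first two facts, the probability is at most
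$$8\big(8e(q+1)T(2T+1)\big)^{p+1}e^{-(x/4-1)^2/2}.$$
Solving for $x$ proves the claim. ∎

Next we assign a center and a shape to the comparator.

**Lemma 2.** *Let $w$ be a comparator of rank $k$, and let $\Pi$ be the orthogonal projector onto the directions of its subspace. For all $c,\tau>0$ we can write $w=w^*+Ua$, with deterministic $w^*$ and $U\in\mathbb R^{d\times k}$ of rank $k$, so that the following holds. With $\nu=1/(1+\gamma\|a\|^2)$ and $S=UU^\top$, we have $\mathbb E[\nu\|a\|^2]\le ck$ and, for every $b\in\mathbb R^d$,*
$$\mathbb E[\nu(w-b)(w-b)^\top]=cS-\tau\Pi+\mathbb E[\nu]\,(w^*-b)(w^*-b)^\top. \tag{6}$$

*Proof.* The case $k=0$ is immediate. Otherwise write $w=w^\circ+Oz$, where $O$ has $k$ orthonormal columns. Over $z_0\in\mathbb R^k$ and $A\succ0$, minimize
$$c\log\det A+\tau\operatorname{tr}A^{-1}+\frac1\gamma\mathbb E\log\big(1+\gamma(z-z_0)^\top A^{-1}(z-z_0)\big).$$
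The last term is finite and nonnegative. On a sublevel set, the first two terms confine $A$ to a compact set of positive definite matrices, and the last term then confines $z_0$. So a minimizer exists.

Put $w^*=w^\circ+Oz_0$, $U=OA^{1/2}$ and $a=A^{-1/2}(z-z_0)$. Differentiating in $z_0$ and in $A^{-1}$ gives
$$\mathbb E[\nu(z-z_0)]=0,\qquad \mathbb E[\nu(z-z_0)(z-z_0)^\top]=cA-\tau I .$$
These imply (6) and $\mathbb E[\nu\|a\|^2]=ck-\tau\operatorname{tr}A^{-1}$. ∎

The next inequality is the main step. It relates the algorithm's weight $\omega$, which depends on the inputs, to the weight $\nu$, which does not.

**Lemma 3.** *For a task and a pair $(w_0,D)$, put $h=w^*-w_0$, $u=w-w_0$, $e=y-Xw$ and*
$$Q=\omega\big(\|U^\top g\|^2+2\langle h,g\rangle+\gamma\langle h,g\rangle^2\big),\qquad J=\|\omega U^\top g-\nu a\|^2 .$$
*Then*
$$\omega s+J\le Q-\nu\,u^\top X^\top BXu+\nu\|a\|^2+e^\top Be. \tag{7}$$

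*Proof.* Let $p=(1+\gamma\langle h,g\rangle,\ \sqrt\gamma\,U^\top g)$ and $q=(1,\ \sqrt\gamma\,a)$. Then
$$\omega\|p\|^2=\omega+\gamma Q,\qquad \langle p,q\rangle=1+\gamma\langle u,g\rangle,\qquad \|q\|^2=1/\nu .$$
Since $1/\omega=1+\gamma s\ge1$,
$$\gamma J\le\frac1\omega\|\omega p-\nu q\|^2=\omega-\nu+\gamma Q+\gamma\nu\,(s-2\langle u,g\rangle).$$
Here $\omega-\nu=\gamma(\nu\|a\|^2-\omega s)$. Also $e=r-Xu$, so $s-2\langle u,g\rangle=e^\top Be-u^\top X^\top BXu$. Divide by $\gamma$ and use $\nu\le1$. ∎

Define
$$\Psi=\omega\|Br\|^2+m-(1+\sigma_0^2)\operatorname{tr}B,\qquad \tilde J=\frac J{1+\gamma J}.$$
For $\omega=\sigma_0=1$, the quantity $\Psi$ is Stein's unbiased estimate of the risk [28].

**Lemma 4.** *Fix a comparator of rank $k$. Suppose $\gamma\max\{m,k\}\le1/4$ and $T\ge C_2d^3\gamma^{-2}\eta^{-3}\ell^3$, where $\ell=\log(T/\delta)$ and $C_2$ is a large absolute constant. Apply Lemma 2 with $c=1+2\eta$ and any sufficiently small deterministic $\tau$. With probability at least $1-\delta$, every $\eta$-stationary point satisfies, on a new task,*
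$$\mathbb E\Psi+\mathbb E\tilde J\le k+\Delta+\varepsilon_0,\qquad \mathbb E[\omega s]\le k+\Delta+m+\varepsilon_0,$$
*where $\varepsilon_0=\eta(2k+\Delta+11)$.*

*Proof.* We use eight events, each failing with probability at most $\delta/8$. Choose $\tau$ so small that $\rho\tau k\le1$ and that $\tau\sum_t\|X_t\|_F^2\le1$ is such an event. The second event is that all $\|\xi_t\|^2\le L_0$, where $L_0=2m+3\log(8T/\delta)$.

The other six come from Lemma 1 with $\theta=(w_0,D)$ and $p\le2d^2$. Since $B=\operatorname{adj}(K)/\det K$, all functions used below are ratios of degree at most $2m+2$ with positive denominators. As $T\ge m$, each deviation is $O(d\sqrt\ell\,\|b\|_2)$.

Fix an $\eta$-stationary point, and put $\alpha=\langle H_\rho,S\rangle$ and $\beta=h^\top H_\rho h$.

*Step 1: no small set of tasks dominates $H$.* By Cauchy–Schwarz and (S1), every vector $v$ satisfies
$$\sum_t(v^\top H_tv)^2\le(v^\top H_\rho v)\sum_tv^\top H_tH_\rho^{-1}H_tv\le\frac2\Lambda(v^\top H_\rho v)^2 .$$
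Any $A\succeq0$ is a sum of matrices $vv^\top$. The triangle inequality therefore gives
$$\Big(\sum_t\langle H_t,A\rangle^2\Big)^{1/2}\le\sqrt{2/\Lambda}\,\langle H_\rho,A\rangle. \tag{8}$$

*Step 2: the negative term in (7).* Condition on $X_1,\dots,X_T$. By the independence in Definition 2, the $w_t$ remain independent copies of $w$. Since $u_t=h+Ua_t$, Cauchy–Schwarz gives
$$0\le\nu_tu_t^\top H_tu_t\le\langle H_t,\ hh^\top+S/\gamma\rangle .$$
Use the right side as $b_t$ in Lemma 1. By (8) and $\Lambda\ge C_2d^2\ell^3/(\gamma\eta)^2$, the deviation is at most $\eta\alpha+\gamma\eta\beta$.

The mean is given by (6) with $b=w_0$. There $\mathbb E\nu\ge1-\gamma ck\ge1/2$, and $\tau\langle H,\Pi\rangle\le1$ by the first event. Hence
$$\sum_t\nu_tu_t^\top H_tu_t\ge(1+\eta)\alpha+\Big(\frac12-\gamma\eta\Big)\beta-c\rho\operatorname{tr}S-\frac\rho2\|h\|^2-1. \tag{9}$$

*Step 3: the term $Q$.* By (S1),
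$$\sum_tQ_t\le(1+\eta)(\alpha+\gamma\beta)+2\langle h,\bar g\rangle+2\rho\langle h,w_0\rangle .$$
By (S3), $2\langle h,\bar g\rangle\le\beta/4+4\eta T$. Since $w_0=w^*-h$, we have $2\langle h,w_0\rangle\le\|w^*\|^2-\|h\|^2$. The trace of (6) at $b=0$ gives $\rho(c\operatorname{tr}S+\|w^*\|^2)\le4$.

Now subtract (9). The terms in $\alpha$ cancel, and the coefficients of $\beta$ and $\|h\|^2$ are negative. Thus
$$\sum_t\big(Q_t-\nu_tu_t^\top H_tu_t\big)\le4\eta T+5\le5\eta T. \tag{10}$$

*Step 4: the remaining terms.* Since $0\le\nu\|a\|^2\le1/\gamma$, Lemma 1 gives $\sum_t\nu_t\|a_t\|^2\le ckT+\eta T$.

Put $\zeta_t=f_t-X_tw_t$, so that
$$e_t^\top B_te_t\le\|\zeta_t\|^2+2\zeta_t^\top B_t\xi_t+\xi_t^\top B_t\xi_t .$$
Condition on all $(X_t,f_t,w_t)$ and replace $\xi_t$ by $\xi_t\mathbf 1\{\|\xi_t\|^2\le L_0\}$, which changes nothing on the second event. The last two terms then have total mean at most $\sigma_0^2\operatorname{tr}B_t$. Their sum is bounded in absolute value by $b_t=(1+\|\zeta_t\|)(1+L_0)$. We have $1+L_0=O(\ell/\gamma)$ and $\sum_t(1+\|\zeta_t\|)^2\le2T(1+\Delta)$, so the deviation is at most $\eta T(1+\Delta)$.

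Summing (7) and using (10), we obtain
$$\sum_t(\omega_ts_t+J_t)\le T\big[k+\Delta+\eta(2k+\Delta+7)\big]+\sigma_0^2\sum_t\operatorname{tr}B_t. \tag{11}$$

*Step 5: passing to a new task.* By (S2), (5) and $\operatorname{tr}(H_\rho^{-1}H)\le d$,
$$\sum_t\big[\operatorname{tr}(I-B_t)+\omega_t\|B_tr_t\|^2\big]\le\sum_t\omega_ts_t+\Lambda d+\eta T .$$
Since $\Lambda d=\eta T$, combining this with (11) gives
$$\sum_t(\Psi_t+\tilde J_t)\le T\big[k+\Delta+\eta(2k+\Delta+9)\big]. \tag{12}$$
The functions $\Psi$, $\tilde J$ and $\omega s$ are bounded by $2/\gamma$ in absolute value. By three more applications of Lemma 1, their sample means are uniformly within $\eta$ of their expectations. The first claim follows from (12). The second follows from (11) and $\sigma_0^2\operatorname{tr}B_t\le m$. ∎

**Lemma 5.** *For every fixed $(w_0,D)$ and $M\ge m$,*
$$\mathbb E\min\{R,M\}\le\mathbb E\Psi+2M\gamma\,(\mathbb E[\omega s]+4).$$

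*Proof.* Fix $(X,f)$ and put $\bar f=f-Xw_0$. Let $Y=r^\top Ar$, where $A$ is $B$ or $B^2$. Since $r\sim N(\bar f,\sigma_0^2I)$ and $AB\preceq A$,
$$\operatorname{Cov}_\xi(Y,s)=4\sigma_0^2\bar f^\top AB\bar f+2\sigma_0^4\operatorname{tr}(AB)\le4\,\mathbb E_\xi Y .$$
Cauchy–Schwarz gives $(\mathbb E_\xi Y)^2\le\mathbb E_\xi[\omega Y]\,\mathbb E_\xi[Y(1+\gamma s)]$. Hence
$$\mathbb E_\xi[\omega Y]\ge\bar\omega\,\mathbb E_\xi Y,\qquad\text{where }\ \bar\omega=\frac1{1+\gamma(\mathbb E_\xi s+4)} .$$

The choice $A=B$ yields $1-\bar\omega\le\gamma(\mathbb E_\xi[\omega s]+4)$. For $A=B^2$, note that
$$\sigma_0^2\operatorname{tr}B^2+m-(1+\sigma_0^2)\operatorname{tr}B=\operatorname{tr}[(I-B)^2]+(1-\sigma_0^2)\operatorname{tr}(B-B^2)\ge\operatorname{tr}[(I-B)^2].$$
Therefore
$$\mathbb E_\xi\Psi\ge\bar\omega R-(1-\bar\omega)m\ge\min\{R,M\}-2M(1-\bar\omega).$$
Take the expectation over $(X,f)$. ∎

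Theorem 2 is trivial if $k+\Delta\ge M$. If $k<M$, the conditions of Lemma 4 hold. On its event, $k+\Delta<M$ implies $\varepsilon_0\le13M\eta$ and $\mathbb E[\omega s]\le2M+1$. Lemmas 4 and 5 then give
$$\mathbb E\min\{R,M\}\le k+\Delta+13M\eta+14M^2\gamma\le k+\Delta+\varepsilon .\qquad∎$$

## Appendix B. Proof of Corollary 1

Let $\hat f_i$ be the prediction at $x_i$ from the other $m-1$ examples, and let $e_i=f_i-\hat f_i$. Block inversion of $K$ gives the leave-one-out identity $(Br)_i=B_{ii}(y_i-\hat f_i)$. With $\bar f=f-Xw_0$, it becomes
$$B_{ii}e_i=(B\bar f)_i+\sum_{j\ne i}B_{ij}\xi_j .$$
For all real $b$ and $e$, we have $e^2/(1+e^2)\le b^2e^2+(1-b)^2$. Taking $b=B_{ii}$ gives
$$\sum_i\mathbb E_\xi\frac{e_i^2}{1+e_i^2}\le\|B\bar f\|^2+\sum_{i\ne j}B_{ij}^2+\sum_i(1-B_{ii})^2=R .$$
The left side is also at most $m\le M$. By exchangeability its $m$ terms have equal expectations, so Theorem 2 gives the claim. ∎

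## Appendix C. Proof of Theorem 3

Put $\phi(A)=m-\operatorname{tr}(I+XAX^\top)^{-1}$, which is increasing in $A\succeq0$. For any $(w_0,D)$,
$$\mathbb E[R\mid X]\ge\operatorname{tr}\big[B(I+X\Sigma X^\top)B\big]-2\operatorname{tr}B+m\ge\phi(\Sigma),$$
with equality at $(\mu,\Sigma)$. So the minimum in the theorem equals $\mathbb E\phi(\Sigma)$.

The vector $w$ is a comparator of rank $k=\operatorname{rank}\Sigma$, with $\Delta=0$. Apply Lemma 4, so that $\varepsilon_0\le13N\eta$ and $\mathbb E[\omega s]\le2N$. We claim that
$$\mathbb E\tilde J\ge k-\mathbb E\phi(\Sigma)-14\kappa N^2\gamma^{1/5}. \tag{13}$$
This is trivial for $k=0$, so let $k\ge1$. Take $\tau$ small enough that $\tau\Pi\preceq2\eta\Sigma$. Then (6) at $b=\mu$ gives $S\preceq\Sigma$, which means $\operatorname{Cov}(a)\succeq I$.

Let $v=U^\top g-a$. Given $X$, this vector equals $(AXU-I)a+A\xi$ plus a constant, where $A=U^\top X^\top B$. Completing the square in $A$ gives
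$$\mathbb E[\|v\|^2\mid X]\ge\|AXU-I\|_F^2+\|A\|_F^2\ge k-\phi(S)>0 .$$

Given $X$, each coordinate of $v$ is the sum of a constant, a linear function of $w-\mu$ and a linear function of $\xi$. These parts are orthogonal in $L_2$, and each has $L_4$ norm at most $\kappa^{1/4}$ times its $L_2$ norm. Minkowski's inequality then gives $\mathbb E[\|v\|^4\mid X]\le9\kappa\,\mathbb E[\|v\|^2\mid X]^2$. Hence the variable
$$Y=\|v\|^2\,\frac{k-\phi(S)}{\mathbb E[\|v\|^2\mid X]}$$
satisfies $Y\le\|v\|^2$, $\ k-\mathbb E\phi(\Sigma)\le\mathbb EY\le N$ and $\mathbb EY^2\le9\kappa N^2$.

Let $L=\gamma^{-2/5}$, and let $\mathcal E$ be the event that $s$, $\|a\|^2$ and $Y$ are all at most $L$. Markov's inequality applied to $\omega s$, $\nu\|a\|^2$ and $Y$ gives $\Pr(\mathcal E^c)\le9N/L$. On $\mathcal E$, both $\omega$ and $\nu$ lie in $[1-\gamma L,1]$, so
$$\sqrt J=\|\omega v+(\omega-\nu)a\|\ge\sqrt Y-2\gamma L^{3/2}.$$
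Thus $J\ge Y-4\gamma L^2$ and $\tilde J\ge Y-5\gamma L^2$ on $\mathcal E$. By Cauchy–Schwarz,
$$\mathbb E\tilde J\ge\mathbb EY-9\sqrt\kappa\,N^{3/2}L^{-1/2}-5\gamma L^2,$$
which proves (13).

Combining (13) with Lemmas 4 and 5,
$$\mathbb E\min\{R,M\}\le\mathbb E\phi(\Sigma)+13N\eta+14\kappa N^2\gamma^{1/5}+12N^2\gamma\le\mathbb E\phi(\Sigma)+\varepsilon .\qquad∎$$

## References

[1] T. Evgeniou and M. Pontil, "Regularized multi-task learning," *KDD*, 2004.

[2] A. Argyriou, T. Evgeniou and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, 2008.

[3] Y. Li, X. Tian, T. Liu and D. Tao, "On better exploring and exploiting task relationships in multitask learning: Joint model and feature learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018.

[4] J. Baxter, "A model of inductive bias learning," *JAIR*, 2000.

[5] A. Maurer, M. Pontil and B. Romera-Paredes, "The benefit of multitask representation learning," *JMLR*, 2016.

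[6] S. Du, W. Hu, S. Kakade, J. Lee and Q. Lei, "Few-shot learning via learning the representation, provably," arXiv:2002.09434.

[7] M. Aliakbarpour et al., "Metalearning with very few samples per task," *COLT*, 2024.

[8] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.

[9] N. Tripuraneni, C. Jin and M. Jordan, "Provable meta-learning of linear representations," arXiv:2002.11684.

[10] K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh, "Sample efficient linear meta-learning by alternating minimization," arXiv:2105.08306.

[11] E. Boursier, M. Konobeev and N. Flammarion, "Trace norm regularization for multi-task learning with scarce data," *COLT*, 2022.

[12] T. Zhang, L. Toso, J. Anderson and N. Matni, "Sample-efficient linear representation learning from non-IID non-isotropic data," arXiv:2308.04428.

[13] S. Ding, F. Du and C. Fang, "Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation," arXiv:2605.00473.

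[14] T. Cai, A. Chakraborty and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713.

[15] S.-J. Kim, "Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety," arXiv:2605.17126.

[16] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, "Matrix completion in almost-verification time," *FOCS*, 2023.

[17] M. Konobeev, I. Kuzborskij and C. Szepesvári, "A distribution-dependent analysis of meta-learning," *ICML*, 2021.

[18] Y. Jin, K. Balasubramanian and D. Paul, "Meta-learning with generalized ridge regression: High-dimensional asymptotics, optimality and hyper-covariance estimation," arXiv:2403.19720.

[19] K. Lange, R. Little and J. Taylor, "Robust statistical modeling using the t distribution," *JASA*, 1989.

[20] H. Patterson and R. Thompson, "Recovery of inter-block information when block sizes are unequal," *Biometrika*, 1971.

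[21] B. Xin and D. Wipf, "Pushing the limits of affine rank minimization by adapting probabilistic PCA," *ICML*, 2015.

[22] J. Kent and D. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, 1991.

[23] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *JCSS*, 2002.

[24] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *JASA*, 1963.

[26] P. Goldberg and M. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[27] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

[28] C. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, 1981.
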